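# How Many Instances Does Data-driven Tuning of the Weighted Fused Lasso Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted fused lasso on $d$ coordinates has about $d$ hyperparameters, and the known guarantee for tuning them asks for order $d^2$ problem instances. Each instance is validated on $d$ coordinates, however, so one may hope that a bounded number of instances is enough. We show that this depends sharply on the design matrix and on the graph of the penalty. We measure complexity by the best constant in the rate $\sqrt{\,\cdot\,/N}$ for $N$ instances. On the path with diagonal designs, this constant is the condition number, up to its logarithm. Once non-diagonal designs are allowed, even with condition number $1.01$, it is $d^{1\pm o(1)}$. It is also $d^{1\pm o(1)}$ for the identity design on a graph of maximum degree four. On the cubic grid it is at least $d^{2/3-o(1)}$, and even constant accuracy needs $\exp(\Omega(\sqrt{\log d}))$ instances. The polynomial lower bounds make the convex training problem run the local decoder of a code stored in its weights.

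## 1 Introduction

Regularizers often carry one weight per feature or per location, and these weights have to be chosen from data. Data-driven algorithm design (Balcan, 2020; Gupta & Roughgarden, 2020) treats this choice as a learning problem. One observes $N$ problem instances from an unknown distribution and seeks weights with small validation loss on the next instance.

Le, Nguyen & Nguyen (2026) gave general guarantees for tuning many hyperparameters at once. One of their applications is the weighted fused lasso, which they motivate by signal denoising with spatially varying weights. For $d$ coordinates and designs of full column rank, their Theorem 8.2 bounds the pseudo-dimension by $O(d^2)$. The excess risk is therefore $O(\sqrt{d^2/N})$, and we know of no better published bound.

This analysis treats an instance as one observation. But an instance comes with $d$ validation targets, about one per weight. This suggests a question:

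> *Is an instance with $d$ coordinates worth $d$ observations, or only one?*

For the weighted lasso with identity design it is worth $d$. The problem splits into $d$ one-parameter problems, and the average excess risk is $O(N^{-1/2})$ for every $d$. One might expect the same whenever the training problem is well conditioned and each weight touches only two coordinates. The pseudo-dimension cannot decide the matter, since it is at least $\lfloor d/2\rfloor$ even for plain denoising (Remark 6.2). We therefore study the *effective dimension* $\mathrm{Edim}$, the least $D$ for which the minimax excess risk is at most $\sqrt{D/N}$ for all $N$.

**Contributions.** Both answers occur. For bounded signals, and for either mean squared or mean absolute validation error, we prove the following.

| Graph | Designs | Effective dimension | Theorems |
|---|---|---|---|
| path | condition number at most $\kappa$, any fixed $\kappa>1$ | $d^{1\pm o(1)}$ | 4.1, 5.1 |
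| an explicit graph of degree 4 | identity | $d^{1\pm o(1)}$ | 4.1, 5.2 |
| path | diagonal, condition number at most $\kappa\le d$ | between $c\kappa$ and $C\kappa\log 2\kappa$ | 6.1 |
| cubic grid | identity | at least $d^{2/3-o(1)}$ | 7.1 |
| square grid | identity | at least $c\log d$ | 7.3 |

- The first row determines the exponent for the estimator of Le et al. under well-conditioned designs. An instance is worth only $d^{o(1)}$ observations.
- The lower bounds in the first two rows hold with all weights in $[0,1]$. For every $\delta>0$, they show that $d^{1-\delta}$ instances are needed already at inverse polylogarithmic accuracy.
- The third row needs no bound on the weights. The first two rows show that neither the diagonal assumption nor the restriction on the graph can be dropped.
- On the cubic grid, no polylogarithmic number of instances gives even a small constant accuracy (Theorem 7.2).

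**Technical challenges.** Shattering constructions usually let an instance read one hyperparameter. Here one bounded weight has little influence on the averaged loss, so every instance must read many weights, and different instances must still extract independent bits. Locally decodable codes have this property. The difficulty is to make a convex program run the decoder. With the identity design, the instance must choose the decoder's queries using only the signal. We show that a signal can in effect delete edges of the graph, and so steer flow through a switching network.

**Notations.** We write $[d]=\{1,\dots,d\}$. The letters $c,C$ denote positive absolute constants. For a tuple $v=(v^1,\dots,v^N)$ of numbers or vectors, $\|v\|_N^2=\frac1N\sum_j|v^j|^2$.

### 1.1 Related Works

**Guarantees for tuning across instances.** Balcan, Nguyen & Sharma (2023) show that the elastic net has pseudo-dimension $\Theta(d)$. Nguyen & Nguyen (2026) sharpen the general bounds of Le et al., give lower bounds for the training loss, and ask for minimax lower bounds for the validation loss. Bounds that do not grow with $d$ are known for one or two hyperparameters, under sampling assumptions (Balcan, Goyal & Sharma, 2025) or on a finite grid (Chirinos-Rodríguez et al., 2023). Learning spatially varying total variation weights is established in imaging (Chung et al., 2016), where overfitting is a recognized concern (De los Reyes & Villacís, 2021).

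**Origins of the techniques.** The link between locally decodable codes and slow uniform convergence of smooth functions is due to Briët, Naor & Regev (2012) and Briët, Dvir & Gopi (2017). Our contribution is to realize the decoder inside the fused lasso. Theorem 7.1 uses the wiring method of Kolmogorov & Barzdin (1967). Theorem 7.2 combines cheap hyperplanes, used in homogenization by Chambolle, Goldman & Novaga (2012, Section 7), with nearly orthogonal directions, as in Fischer et al. (2002). Theorem 7.3 weaves regions in the manner of Pach & Wenger (2001). Theorem 6.1 uses the taut-string optimality conditions (Davies & Kovac, 2001; see Chatterjee & Ghoshal, 2026, for pointwise formulas). It also uses elementary forms of quantitative differentiation (Dorronsoro, 1985) and of martingale jump counting (Lépingle, 1976).

## 2 Preliminaries

### 2.1 Background on Learning Theory

For a loss class $\{\ell_\alpha:\alpha\in\mathcal A\}$ and a distribution $\mathcal D$ on instances, let $L_{\mathcal D}(\alpha)=\mathbb E_{x\sim\mathcal D}\,\ell_\alpha(x)$.

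**Definition 2.1.** The minimax excess risk and the effective dimension are
$$\mathcal R_N=\inf_{\hat\alpha}\sup_{\mathcal D}\Big(\mathbb E\,L_{\mathcal D}(\hat\alpha)-\inf_{\alpha}L_{\mathcal D}(\alpha)\Big),\qquad \mathrm{Edim}=\sup_{N\ge1}N\mathcal R_N^2 .$$
Here $\hat\alpha$ ranges over all rules that map $N$ independent instances to $\mathcal A$.

By symmetrization, empirical risk minimization gives
$$\mathcal R_N\le 2\sup_{x^1,\dots,x^N}\mathbb E\sup_\alpha\frac1N\sum_j\xi_j\ell_\alpha(x^j),\tag{1}$$
where the $\xi_j$ are independent uniform signs. Dudley's inequality bounds this expectation by $CN^{-1/2}\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number of the class in $\|\cdot\|_N$. See Wainwright (2019, Chapters 4 and 5).

### 2.2 Reed–Muller Codes

We use the classical decoder along lines (see Yekhanin, 2012).

**Lemma 2.2.** *Fix $\delta\in(0,1)$ and let $n$ be large. Let $q$ be the least power of two with $q\ge(\log_2n)^{2/\delta}$, and let $P=q^m$ satisfy $n/q^4<P\le n/q^3$. There is a set $\mathcal K\subset\mathbb F_q^m$ with $|\mathcal K|\ge n^{1-\delta}$ such that every $\omega\in\mathbb F_2^{\mathcal K}$ has a codeword $\chi:\mathbb F_q^m\to\mathbb F_2$ with*
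$$\sum_{t\in\mathbb F_q\setminus\{0\}}\chi(k+tv)=\omega_k\qquad\text{for all }k\in\mathcal K,\ v\in\mathbb F_q^m.\tag{2}$$

*Proof.* Let $\mathcal K=S^m$, where $S\subset\mathbb F_q$ has size $\lfloor q/m\rfloor$. For large $n$ we have $m\ge2$ and $2m\le\log_2n\le q^{\delta/2}$. Hence $|\mathcal K|\ge P^{1-\delta/2}\ge n^{1-\delta}$.

Interpolate $\omega$ by a polynomial $F$ of degree less than $|S|$ in each variable. Its total degree is at most $q-2$. Since $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j\le q-2$, we get $\sum_{t\ne0}F(k+tv)=F(k)$. Compose $F$ with an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that fixes $1$. ∎

## 3 Problem Settings

Let $G=([d],E)$ be a graph with $p$ edges, and let $\mathcal A=[0,\infty)^E$. An instance is $x=(A,b,y)$, with a *signal* $b\in[-1,1]^d$, a *target* $y\in[-1,1]^d$, and a design satisfying $\kappa^{-1}I\preceq A^\top A\preceq I$. The training objective is
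$$f(x,\alpha,\theta)=\tfrac12\|A(\theta-b)\|_2^2+\sum_{uv\in E}\alpha_{uv}|\theta_u-\theta_v|.$$
Any least-squares term of full column rank has this form up to a constant, with $b$ the unpenalized fit. On the path, $f$ is thus the objective of Le et al. We write $\theta_\alpha$ for its unique minimizer. The validation loss is
$$\ell_\alpha(x)=\frac1d\sum_{i=1}^d|\theta_{\alpha,i}-y_i|^\nu,\qquad \nu\in\{1,2\}.$$
All results hold for both values of $\nu$. A design is *diagonal* if $A^\top A=\mathrm{diag}(a)$, and we call the $a_u$ *masses*.

**Lemma 3.1.** *Parts (a)–(c) hold for every $b$ and every $A$ of full column rank. Parts (d) and (e) concern instances as above.*

*(a) $\theta=\theta_\alpha$ if and only if there is a flow $\phi_{uv}=-\phi_{vu}$ on the edges such that $|\phi_{uv}|\le\alpha_{uv}$, $\phi_{uv}=\alpha_{uv}$ whenever $\theta_u>\theta_v$, and the net outflow at each $u$ is $(A^\top A(b-\theta))_u$.*

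*(b) Multiplying $b$ and $\alpha$ by $\eta>0$ multiplies $\theta_\alpha$ by $\eta$. Multiplying $A^\top A$ and $\alpha$ by $\eta$ leaves it unchanged.*

*(c) For diagonal designs, $\|\theta_\alpha\|_\infty\le\|b\|_\infty$.*

*(d) If $\alpha_{uv}>d$, then $\theta_{\alpha,u}=\theta_{\alpha,v}$.*

*(e) Let $H$ be a weighted graph. Let $(B_u)_{u\in H}$ be disjoint connected vertex sets of $G$, with $B_u$ adjacent to $B_v$ for every edge $uv$ of $H$. Give one edge between $B_u$ and $B_v$ the weight of $uv$. Give weight $2d$ to the edges inside each $B_u$, and weight $0$ to all others. If $A=I$ and $b$ is constant on each $B_u$, then so is $\theta_\alpha$, and its values solve the problem on $H$ with masses $|B_u|$.*

*Proof.* Part (a) is the subgradient condition, (b) is immediate, and (c) follows by clipping.

For (d), comparison with $\theta=0$ gives $\|A(\theta_\alpha-b)\|_2^2\le d$. If $\theta_{\alpha,u}>\theta_{\alpha,v}$, sum the outflows over $\{w:\theta_{\alpha,w}\ge\theta_{\alpha,u}\}$. Every edge leaving this set is saturated, so $\alpha_{uv}\le\|A^\top A(b-\theta_\alpha)\|_1\le d$. Part (e) follows from (d). ∎

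## 4 General Upper and Lower Bounds

### 4.1 Upper bound

A covering argument already replaces $d^2$ by a nearly linear bound when $\kappa$ is fixed.

**Theorem 4.1.** *For every graph, $\mathrm{Edim}=O_\kappa(p\log\log d)$.*

*Proof.* Comparison with $\theta=0$ shows that the penalty at $\theta_\alpha$ is at most $d/2$ and that $\|\theta_\alpha\|_2\le2\sqrt{\kappa d}$. By Lemma 3.1(d), capping the weights at $2d$ changes no solution.

Given $\epsilon\in(0,1]$, round each capped weight up to a number $\alpha'_e=(1+\epsilon)^j\epsilon/p$ with integer $j\ge0$. Then $0\le\alpha'_e-\alpha_e\le\epsilon\alpha_e+\epsilon/p$. Strong convexity and $\alpha'\ge\alpha$ give
$$\tfrac1{2\kappa}\|\theta_\alpha-\theta_{\alpha'}\|_2^2\le f(x,\alpha',\theta_\alpha)-f(x,\alpha,\theta_\alpha)\le\epsilon d/2+4\epsilon\sqrt{\kappa d}.$$
So every loss changes by $O_\kappa(\sqrt\epsilon)$. Each rounded weight takes $O(\epsilon^{-1}\log(2dp/\epsilon))$ values, and $p\le d^2$. Apply (1) and Dudley's inequality. ∎

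### 4.2 Lower bound

Consider inputs $(A^k,b^k)$, $k\in[K]$, whose solutions satisfy $\|\theta^k_\alpha\|_\infty\le1$ for all $\alpha$. Given test vectors $\beta^k\in[-1,1]^d$, define the *scores* $\psi_k(\alpha)=\langle\theta^k_\alpha,\beta^k\rangle/d$. We say that the inputs are *shattered with margin $\mu$* if there are thresholds $t_k$ such that every $\tau\in\{\pm1\}^K$ has weights $\alpha^\tau$ with
$$\tau_k\big(\psi_k(\alpha^\tau)-t_k\big)\ge\mu\qquad\text{for all }k.$$

**Lemma 4.2.** *If $K$ inputs are shattered with margin $\mu$, then*
$$\mathcal R_N\ge\Big(\tfrac{\mu^2}{6}\min\big\{1,\sqrt{K/N}\big\}\Big)^{\nu}.$$
*If every $\alpha^\tau$ lies in $[0,1]^E$, the bound also holds for $\mathcal A=[0,1]^E$.*

*Proof.* We follow Assouad's method. Note that $\mu\le1$. Let $\gamma=\frac\mu3\min\{1,\sqrt{K/N}\}$ and $\eta\in(0,1]$. To sample from $\mathcal D_\tau$, draw $k$ uniformly, then a sign $\xi$ with mean $\gamma\tau_k$, then independent signs $y_i$ with means $\xi\beta^k_i$. Output $(A^k,\eta b^k,y)$.

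For $|t|\le1$ and $y_i=\pm1$ we have $|t-y_i|=1-ty_i$ and $(t-y_i)^2=1-2ty_i+t^2$. By Lemma 3.1(b),
$$0\le L_{\mathcal D_\tau}(\eta\alpha)-\Big(1-\frac{\nu\gamma\eta}K\sum_k\tau_k\psi_k(\alpha)\Big)\le(\nu-1)\eta^2 .$$
Let $\tau$ be uniform. The weights $\eta\alpha^\tau$ have average risk at most $1-\nu\gamma\eta\mu+(\nu-1)\eta^2$.

Flipping $\tau_k$ changes the law of the sample by at most $4N\gamma^2/K$ in relative entropy. By Pinsker's inequality, the change in total variation is at most $\mu/2$. Since $|\psi_k|\le1$, every rule has $\mathbb E\,\tau_k\psi_k(\hat\alpha/\eta)\le\mu/2$. Its average excess risk is therefore at least $\nu\gamma\eta\mu/2-(\nu-1)\eta^2$. Take $\eta=1$ if $\nu=1$, and $\eta=\gamma\mu/2$ if $\nu=2$. ∎

## 5 Nearly Linear Lower Bounds via Local Decoding

### 5.1 The path with well-conditioned designs

**Theorem 5.1.** *Fix $\kappa>1$ and $\delta\in(0,1)$. On the path, for all large $d$,*
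$$\mathcal R_N\ge(\log d)^{-C/\delta}\qquad\text{for all }N\le d^{1-\delta}.$$
*This also holds for $\mathcal A=[0,1]^E$. With Theorem 4.1, it gives $\mathrm{Edim}=d^{1\pm o(1)}$.*

*Proof.* Apply Lemma 2.2 with $n=d$, and put $\eta=q^{-5}$. We first build a weighted lasso problem and then place it on the path.

*The lasso problem.* There is a memory coordinate for each $x\in\mathbb F_q^m$. There is a readout coordinate $(v,j)$ for each $v\ne0$ and $0\le j\le q-2$. This makes at most $Pq\le d/2$ coordinates.

For $k\in\mathcal K$, let $W$ be the adjacency matrix of the bipartite graph that joins $(v,j)$ to the points $k+tv$, $t\ne0$. Its row sums are at most $q^2$. Given $\omega$, regard its codeword $\chi$ as $\{0,1\}$-valued and set
$$g_x=1,\qquad g_{v,j}=1-\eta j,\qquad w_x=1-\chi(x),\qquad w_{v,j}=1.$$
Only $W$ depends on $k$, and only $w$ depends on $\omega$. Let $z$ minimize
$$\tfrac12z^\top(I-\eta W)z-g^\top z+\sum_iw_i|z_i|.\tag{3}$$
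Then $z$ is the fixed point of $\Phi(z)=\mathrm{soft}_w(g+\eta Wz)$, where $\mathrm{soft}_w$ is coordinatewise soft thresholding. The map $\Phi$ is $q^{-3}$-Lipschitz in $\|\cdot\|_\infty$.

*Decoding.* Let $S_v=\sum_{t\neq0}\chi(k+tv)$, summed over the integers. Define $z^0_x=\chi(x)$ and $z^0_{v,j}=\eta(S_v-j)_+$. The vectors $\Phi(z^0)$ and $z^0$ agree on the readout coordinates. On the memory coordinates they differ by at most $\eta\cdot q^2\cdot\eta q$. Hence
$$\|z-z^0\|_\infty\le2\eta^2q^3=2\eta/q^2.$$
Put $\beta_x=0$, $\beta_{v,0}=\frac12$, and $\beta_{v,j}=(-1)^j$ for $j\ge1$. For integers $0\le S\le q-1$,
$$\tfrac12S+\sum_{j=1}^{q-2}(-1)^j(S-j)_+=\tfrac12(S\bmod 2).$$
By (2), $\langle z,\beta\rangle$ is within $2(P-1)\eta/q$ of $(P-1)\eta\,\omega_k/2$. So the cases $\omega_k=0$ and $\omega_k=1$ are separated by a gap of at least $P\eta/4$.

*Transfer to the path.* Represent coordinate $i$ by the vertices $2i-1$ and $2i$. Give the edge between them weight $w_i$, and give all other edges weight $0$. Put
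$$A^\top A=(I-\eta W)\otimes I_2,\qquad b=\big((I-\eta W)^{-1}g\big)\otimes(1,-1),$$
with identity design and zero signal on the unused vertices. Note that $\|b\|_\infty\le2$. The objective is invariant under swapping and negating the entries of all pairs. Its minimizer thus has the form $z\otimes(1,-1)$, and on such vectors the objective is twice (3) plus a constant. We use the test vector $\beta\otimes(1,-1)$.

It remains to normalize. For arbitrary weights $\alpha$, Lemma 3.1(a) shows that $\theta_\alpha$ is the identity-design solution for the signal $b+(I-A^\top A)(\theta_\alpha-b)$. Part (c) then gives
$$\|\theta_\alpha\|_\infty\le\|b\|_\infty+\tfrac12\big(\|\theta_\alpha\|_\infty+\|b\|_\infty\big),$$
so $\|\theta_\alpha\|_\infty\le6$. Divide $b$ and the weights by $6$. The spectrum of $A^\top A$ lies in $[1-q^{-3},1+q^{-3}]$, so dividing $A^\top A$ and the weights by $1+q^{-3}$ makes the design admissible for large $d$.

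The $|\mathcal K|$ inputs are now shattered with margin $P\eta/(24d)\ge q^{-10}$. Apply Lemma 4.2. ∎

Stopping at (3) gives the same lower bound for the weighted lasso, which is the weighted group lasso with singleton groups.

### 5.2 The identity design on a graph of degree four

In Theorem 5.1 the design matrix selected the queries. We now show that the signal alone can do this.

**Theorem 5.2.** *Fix $\delta\in(0,1)$. For all large $d$ there is a graph with $d$ vertices and maximum degree $4$ such that, with $A=I$,*
$$\mathcal R_N\ge(\log d)^{-C/\delta}\qquad\text{for all }N\le d^{1-\delta}.$$
*This also holds for $\mathcal A=[0,1]^E$. Letting $\delta\to0$ slowly gives graphs with $\mathrm{Edim}=d^{1\pm o(1)}$.*

We allow unequal masses in the construction, for use in Section 7.

**Lemma 5.3 (Switching network).** *In the setting of Lemma 2.2, there are a graph $H$ with at most $n$ vertices and maximum degree $4$, weights $\alpha^\omega\in[0,1]^{E(H)}$, and a vector $\beta$ with entries in $[-1,1]$, with the following property. For any masses $a_u\in[1,2]$ there are signals $b^k$, $k\in\mathcal K$, with entries in $[-1,1]$, such that $\theta=\theta^k_{\alpha^\omega}$ satisfies*
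$$\sum_ua_u\beta_u\theta_u=0\ \text{ if }\omega_k=1,\qquad \sum_ua_u\beta_u\theta_u\ge n/q^6\ \text{ if }\omega_k=0.$$

*Proof. The graph.* Take layers $0,\dots,T$, each a copy of $\mathbb F_q^m\times\mathbb F_2$. A node $(x,s)$ has *address* $x$ and *bit* $s$. Each step between consecutive layers has a vector $g$. A node $z$ has a *straight link* to $z$ and a *crossing link* to $z+g$ in the next layer. Each link is a path of two edges through its own midpoint.

The steps form $q-1$ stages, indexed by the nonzero elements $t_1,\dots,t_{q-1}$ of $\mathbb F_q$. A stage begins with $\log_2P$ *address steps*, where $g=(e,0)$ and $e$ runs through an $\mathbb F_2$-basis of $\mathbb F_q^m$. It ends with one *memory step*, where $g=(0,1)$. Thus $T\le q\log_2n\le q^{3/2}$, and $H$ has at most $8PT\le n$ vertices.

*The weights store the codeword.* All edges in address steps have weight $1$. In the memory step of stage $j$, consider the links leaving address $x$. Call the crossing links *open* if $\chi(t_jx)=1$, and call the straight links open otherwise. The edges of open links get weight $1$, and the other edges of this step get weight $0$.

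*The signal chooses the addresses.* Fix $k$. In each address step, declare either all straight links or all crossing links open, and call the others *blocked*. Choose them so that the open links of stage $j$ add $k/t_j-k/t_{j-1}$ to the address, where $k/t_0$ means $0$.

The open links now form $2P$ disjoint paths from layer $0$ to layer $T$, which cover all layer nodes. We call them *wires*. The wire starting at $(v,s)$ reaches the $j$-th memory step at address $v+k/t_j$, where its bit changes by $\chi(k+t_jv)$. By (2), it ends with bit $s+\omega_k$.

Define $a_ub^k_u$ as the sum of the following contributions, which do not depend on $\omega$:

- $+4$ at the midpoint of each blocked link, and $-1$ at each of its two ends;
- $(-1)^s$ at each node $(x,s)$ of layers $0$ and $T$.

*The solution.* Send one unit of flow from each blocked midpoint to each of its ends. This accounts for the contributions $-1$, and leaves the value $\theta_u=2/a_u\ge1$ at the midpoint. Midpoints of weight-zero links have value $0$.

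If $\omega_k=1$, the ends of each wire carry opposite contributions. Put $\theta=0$ on the wire and send one unit along it.

If $\omega_k=0$, both ends carry $(-1)^s$. Put $\theta=2(-1)^s/M$ on the wire, where $M\in[2T+1,4T+2]$ is its total mass. The required flow along the wire varies monotonically between $1$ and $-1$, so it is feasible.

In both cases $|\theta|<1$ on the wires, so the blocked links are saturated in the correct direction. By Lemma 3.1(a), $\theta$ is the solution.

Finally, divide signals and weights by $4$. Let $\beta=(-1)^s$ on layer $0$ and $\beta=0$ elsewhere. The sum in the statement vanishes if $\omega_k=1$. Otherwise it is at least $P/(4T+2)\ge n/q^6$. ∎

*Proof of Theorem 5.2.* Take $n=d$ and unit masses. Pad $H$ to $d$ vertices by attaching a path of weight zero to a node of layer $0$. The inputs are shattered with margin $q^{-6}/2$, and Lemma 4.2 applies. ∎

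## 6 Refined Bounds for Diagonal Designs on the Path

Diagonal designs model denoising with noise levels that vary across locations and across instances. On the path, the condition number then takes the place of the dimension.

**Theorem 6.1.** *Let $d\ge2$ and $1\le\kappa\le d$. On the path with diagonal designs,*
$$c\kappa\le\mathrm{Edim}\le C\kappa\log(2\kappa).$$
*The upper bound is attained by empirical risk minimization over all of $[0,\infty)^{d-1}$.*

*Proof sketch.* Large weights fuse long intervals, so we cannot work in windows of fixed length. Instead, we replace the weights by their Lipschitz envelope, which changes no solution and defines a local length scale. At most coordinates, the solution is then nearly determined by a coarse description of the weights near that scale.

A union bound over scales would still depend on $d$. However, at a typical coordinate the sample is nearly flat at all but boundedly many scales, and at a flat scale the solution is close to a local average. This gives a small net for each coordinate, and we chain the coordinates separately. For the lower bound, instance $k$ uses heavy vertices to read the weights in one residue class. The full proof is in Appendix A.

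**Remark 6.2.** No pseudo-dimension bound can give this result. Take $A=I$ and put weight zero on the edges $\{2k,2k+1\}$. The instance with $b=y$ equal to the indicator of vertex $2k$ has positive loss exactly when the edge $\{2k-1,2k\}$ has positive weight. So the pseudo-dimension is at least $\lfloor d/2\rfloor$.

## 7 Applications to Volume and Image Denoising

In this section $A=I$, so the estimator is anisotropic total variation denoising. The constructions use both zero and large weights, through Lemma 3.1(e).

### 7.1 Volumes

**Theorem 7.1.** *Fix $\delta\in(0,2/3)$. On the grid $[n]^3$ with $d=n^3$ large, $\mathcal R_N\ge(\log d)^{-C/\delta}$ for all $N\le d^{2/3-\delta}$.*

*Proof.* Let $r=\lfloor n/16\rfloor$, and apply Lemma 5.3 with $r^2$ in place of $n$. Give the vertices $u$ of $H$ distinct positions $(x_u,y_u)\in[r]^2$, and assign to $u$ the column $\{(2x_u,2y_u)\}\times[n]$.

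Orient the edges of $H$. Colour them so that two edges $u\to v$ get different colours if they share the value $y_u$ or share the value $x_v$. Greedy colouring needs at most $8r$ colours. Route an edge $u\to v$ of colour $z\in[8r]$ along the straight segments
$$(2x_u,\,2y_u-1,\,2z-1)\to(2x_v-1,\,2y_u-1,\,2z-1)\to(2x_v-1,\,2y_u-1,\,2z)\to(2x_v-1,\,2y_v,\,2z).$$
The routes avoid the columns by parity, and they avoid one another by the colouring. Each has at most $4r$ points.

Let $B_u$ be the column of $u$ together with the routes leaving $u$. These sets satisfy Lemma 3.1(e), and $a_u=|B_u|/n\in[1,2]$. Use the weights $n\alpha^\omega$ on $H$. Extend $b^k$ and $\beta$ as constants on each $B_u$ and as zero elsewhere. Then $r^{2(1-\delta)}\ge d^{2/3-\delta}$ inputs are shattered with margin $nr^2/(2dq^6)\ge cq^{-6}$. Apply Lemma 4.2. ∎

The margins so far tend to zero. A different construction keeps the margin constant.

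**Theorem 7.2.** *On the grid $[n]^3$ with $d=n^3$ large, $\mathcal R_N\ge c$ for all $N\le\exp(c\sqrt{\log d})$.*

*Proof. A graph from hyperplanes.* Let $D=\lfloor\sqrt{\log(n/1024)}\rfloor$ and $K=\lfloor e^{D/16}\rfloor$. Random sign vectors and Hoeffding's inequality give unit vectors $w_1,\dots,w_K\in\mathbb R^D$ with $|\langle w_j,w_k\rangle|\le\frac12$ for $j\ne k$. The hyperplanes $w_j^\perp$ cut $\mathbb R^D$ into $M\le(K+1)^D\le n/1024$ cells.

Let $H$ have the cells as vertices and their common facets as edges. The mass $m_U$ of a cell $U$ is its standard Gaussian measure. For a facet $F\subset w_j^\perp$, let $\sigma(F)$ be its standard Gaussian measure within that hyperplane. Given $\lambda\in\{\frac12,1\}^K$, give $F$ the weight $\lambda_j\sigma(F)/2$. Let $b^k=\beta^k=\operatorname{sign}\langle w_k,\cdot\rangle$.

We claim that the solution for $b^k$ is $(1-\lambda_k)b^k$. Write $x=sw_k+x'$ with $x'\perp w_k$. Let $\varphi$ be the standard Gaussian density on $w_k^\perp$, and let $Q$ be the standard normal upper tail function. Consider the vector field
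$$X(x)=-Q(|s|)\,\varphi(x')\,w_k .$$
It is Lipschitz, and its divergence is $\operatorname{sign}(s)$ times the Gaussian density on $\mathbb R^D$. Since $Q(|s|)\le\frac12e^{-s^2/2}$,
$$|X(x)|\le\tfrac12(2\pi)^{-(D-1)/2}e^{-|x|^2/2},$$
with equality on $w_k^\perp$.

Use the fluxes of $\lambda_kX$ through the facets as a flow on $H$. By the divergence theorem, the net outflow from $U$ is $\lambda_km_Ub^k_U$. Each facet in $w_k^\perp$ is saturated from the positive side to the negative side. Any other facet carries at most $\sigma(F)/4$, which does not exceed its weight. Lemma 3.1(a) proves the claim.

*Embedding.* Choose a map $\pi$ from $[n]$ to the cells with $|\pi^{-1}(U)|\ge\lceil(n-M)m_U\rceil$. The numbers $a_U=|\pi^{-1}(U)|/n$ then satisfy $\sum_U|a_U-m_U|\le2M/n$. Put
$$B_U=\{(i,j,h):h<n,\ \pi(i)=U\}\cup\{(i,j,n):\pi(j)=U\}.$$
These sets partition the grid, are connected and pairwise adjacent, and have sizes $a_Ud$. Multiply the weights of $H$ by $d$. By Lemma 3.1(b) and (e), the grid then computes the solution $\tilde\theta$ on $H$ with masses $a_U$.

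On $[-1,1]^M$, the objectives with masses $a$ and $m$ differ by at most $4M/n$. Strong convexity gives
$$\sum_Ua_U\big(\tilde\theta_U-(1-\lambda_k)b^k_U\big)^2\le16M/n\le1/64.$$
So the score $\psi_k$ is within $\frac18$ of $1-\lambda_k\in\{0,\frac12\}$. The $K$ inputs are shattered with margin $\frac18$, and Lemma 4.2 applies. ∎

The same proof works on the grid $[n]\times[n]\times[2]$, that is, for two coupled images.

### 7.2 Images

The embeddings above need crossings. In the plane we obtain a weaker bound, which still rules out a guarantee independent of $d$ for unrestricted weights.

**Theorem 7.3.** *On the grid $[n]^2$ with $d=n^2$ large, $\mathcal R_N\ge c$ for all $N\le c\log d$.*

*Proof.* Let $K=\lfloor\frac14\log_2n\rfloor$ and $P=2^K$. Split the columns into $P$ slabs of width $\lfloor n/P\rfloor$, labelled by $v\in\mathbb F_2^K$. Let $b^k=\beta^k$ equal $(-1)^{v_k}$ on slab $v$, and zero on the leftover columns.

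Given $\omega\in\mathbb F_2^K$, number the cosets of $\{0,\omega\}$ from $1$ to $R$. A column *of type $t$* is cut into $R$ consecutive intervals, all of them single pixels except the $t$-th. Assign types so that adjacent types differ by at most one, and so that all but the first $P$ columns of each slab have the type of its coset. The $j$-th intervals of adjacent columns then share a row, so their union $B_j$ over all slab columns is connected.

All but $2P^2n=o(d)$ slab pixels lie in the set $B_j$ numbered by their own coset. By Lemma 3.1(e), there are weights for which the estimator averages the signal on each $B_j$. If $\omega_k=0$, then $b^k$ is constant on each coset, and $\psi_k=1-o(1)$. If $\omega_k=1$, it sums to zero on each coset, and $\psi_k=o(1)$. Apply Lemma 4.2 with margin $\frac14$. ∎

## 8 Conclusion and Future Works

For denoising on the path, an instance with $d$ coordinates is worth about $d$ observations. With a slightly non-diagonal design, or on a suitable graph of degree four, it is worth only $d^{o(1)}$. Strong convexity and bounded weights therefore do not give a guarantee much better than counting hyperparameters.

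Three questions remain open. First, our bounds for grids do not match. The upper bound is $O(d\log\log d)$, while the lower bounds are $d^{2/3-o(1)}$ in three dimensions and $\log d$ in two. Second, our polynomial lower bounds require inverse polylogarithmic accuracy, and we do not know whether constant accuracy can require $d^{\Omega(1)}$ instances when $A=I$. Third, our lower bounds use highly structured distributions. It would be useful to find natural conditions that exclude them.

## Appendix A Proofs for Section 6

### A.1 Upper bound

Fix $N$ instances with diagonal designs. Let $\Theta_i(\alpha)\in[-1,1]^N$ list the $i$-th coordinates of their solutions. Distances are taken in $\|\cdot\|_N$.

**Lemma A.1 (A net for each coordinate).** *For every $\epsilon\in(0,1]$ there are finite nonempty sets $V_i\subset[-1,1]^N$ such that*
$$\frac1d\sum_i|V_i|\le\exp\Big(C\frac\kappa\epsilon\log\frac{2\kappa}\epsilon\Big),\qquad \sup_\alpha\frac1d\sum_i\operatorname{dist}(\Theta_i(\alpha),V_i)^2\le C\epsilon^2 .$$

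*Proof of the upper bound in Theorem 6.1.* Let $V_{i,s}$ be the nets for $\epsilon=2^{-s}$, $s\ge0$, and let $V_{i,-1}=\{0\}$. Put $X_i(v)=\frac1N\sum_j\xi_j|v^j-y^j_i|^\nu$ and
$$Z_{i,s}=\max_{v\in V_{i,s},\ v'\in V_{i,s-1}}\frac{|X_i(v)-X_i(v')|}{\|v-v'\|_N},$$
with $0/0=0$. The loss is $4$-Lipschitz in each coordinate, so each ratio is sub-Gaussian with variance proxy $16/N$. Hence $\mathbb EZ_{i,s}^2\le\frac CN\log(2|V_{i,s}||V_{i,s-1}|)$.

Telescope $X_i(\Theta_i(\alpha))-X_i(0)$ along nearest net points, and apply Cauchy–Schwarz in $i$. With Jensen's inequality and Lemma A.1, this gives
$$\mathbb E\sup_\alpha\frac1d\sum_iX_i(\Theta_i(\alpha))\le C\sum_{s\ge0}2^{-s}\Big(\frac1d\sum_i\mathbb EZ_{i,s}^2\Big)^{1/2}\le C\sum_{s\ge0}\sqrt{\frac{2^{-s}\kappa\log(2^{s+1}\kappa)}N}.$$
The last sum is at most $C\sqrt{\kappa\log(2\kappa)/N}$. Apply (1). ∎

*Proof of Lemma A.1.* By Lemma 3.1(b) we may take signals in $[-\frac12,\frac12]^d$. Let $L$ be the least power of two with $L\ge5\kappa/\epsilon$, so $L\ge8$. Let edge $e$ join $e$ and $e+1$, and put $\alpha_0=\alpha_d=0$.

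For a solution $\theta$, let $u_e=\sum_{i\le e}a_i(\theta_i-b_i)$. The conditions of Lemma 3.1(a) read
$$|u_e|\le\alpha_e,\qquad u_e=\alpha_e\operatorname{sign}(\theta_{e+1}-\theta_e)\ \text{ whenever }\theta_{e+1}\ne\theta_e.\tag{4}$$
Since $|u_e-u_{e-1}|\le1$, they remain true when $\alpha_e$ is replaced by $\min_{e'}(\alpha_{e'}+|e-e'|)$. We may therefore assume that $\alpha$ is $1$-Lipschitz.

**Step 1: the local scale.** Let $h_i\ge1$ be the least power of two with $\alpha_i\le L^2h_i$. Let $J_i$ be the dyadic interval of length $h_i$ that contains $i$.

Call $e$ an *anchor* of $i$ if $\alpha_e\le|e-i|/L$. Let $l_i$ be the largest anchor below $i$, and let $r_i$ be the smallest anchor that is at least $i$. If $h_i>1$, every anchor satisfies $2|e-i|\ge\alpha_i>L^2h_i/2$. So in all cases $J_i\subset(l_i,r_i]$.

Let $\mathrm{osc}_i=\max_{J_i}\theta-\min_{J_i}\theta\le1$. If $e,e+1\in J_i$, then $h_i>1$ and $\alpha_e\ge\alpha_i-h_i>L^2h_i/4$. Dyadic intervals containing $e$ are nested, so this happens for at most $4\alpha_e/L^2$ indices $i$. The penalty at $\theta$ is at most $d/8$, and hence every instance satisfies
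$$\sum_i\mathrm{osc}_i^2\le\sum_i\mathrm{osc}_i\le\frac4{L^2}\sum_e\alpha_e|\theta_{e+1}-\theta_e|\le\frac d{2L^2}.\tag{5}$$

**Step 2: anchors are usually close.** Call $i$ *good* if both $r_i-i$ and $i-l_i$ are at most $L^5h_i$. We claim that at most $6d/L^2$ indices are not good.

Consider the indices with $R_i:=r_i-i>L^5h_i$. They satisfy $\alpha_i<R_i/L^3$. Repeatedly select a remaining one with the largest $R_i$, and delete all those within distance $R_i/L^2$ of it. If $i$ is selected before $k$, then
$$\max\{\alpha_i,\alpha_k\}<R_i/L^3<|i-k|/L.$$
So each is an anchor of the other, and the selected intervals $[i,r_i)$ are disjoint. Each selection deletes at most $3R_i/L^2$ indices, for a total of at most $3d/L^2$. The same argument applies on the left, with the intervals $(l_i,i]$.

**Step 3: a net at one scale.** Fix $i$ and a power of two $h$, and let $J$ be the corresponding dyadic interval. Consider the weights $\alpha$ for which $i$ is good and $h_i=h$. We partition them into $\exp(CL\log L)$ classes so that, within a class,
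$$|\alpha_e-\alpha'_e|\le(h+|e-i|)/L\qquad\text{whenever }|e-i|\le L^5h.\tag{6}$$
To do so, extend $\alpha$ piecewise linearly, and by zero outside $[0,d]$. Cover the window by $O(\log L)$ intervals: $[i,i+h]$, the intervals $[i+2^sh,i+2^{s+1}h]$, and their reflections about $i$. On one of these intervals, of length $\lambda$, we have $h+|e-i|\ge\lambda$ and $0\le\alpha\le3L^2\lambda$.

Record $\lfloor2L\alpha/\lambda\rfloor$ on a grid of spacing $\lambda/(2L)$ in that interval. There are at most $(6L^3+1)3^{2L}$ records, and weights with the same record differ there by at most $\lambda/L$. This gives the partition.

We claim that the solutions $\theta,\theta'$ for two weights in one class satisfy, on every instance,
$$\min_J\theta\le\max_J\theta'+\epsilon.\tag{7}$$
Otherwise $\theta-\theta'>\epsilon$ on $J$. Using the anchors of $\alpha$, let $I=(l,r]$ be the maximal interval with $J\subset I\subset(l_i,r_i]$ on which $\theta-\theta'>\epsilon$.

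- If $l>l_i$, then across edge $l$ either $\theta$ increases or $\theta'$ decreases. By (4), $u_l-u'_l\ge-|\alpha_l-\alpha'_l|$.
- If $l=l_i$, then $u_l-u'_l\ge-2\alpha_l-|\alpha_l-\alpha'_l|$ and $\alpha_l\le(i-l)/L$.

In both cases (6) gives $u_l-u'_l\ge-(h+3(i-l))/L$. Similarly, $u_r-u'_r\le(h+3(r-i))/L$. Therefore
$$\frac{\epsilon|I|}\kappa<\sum_{k\in I}a_k(\theta_k-\theta'_k)\le\frac{2h+3|I|}L\le\frac{5|I|}L,$$
which contradicts the choice of $L$. This proves (7).

Define the *centre* of a class, on each instance, as the infimum of $\max_J\theta'$ over the class. By (7), $\Theta_i(\alpha)$ is within $\|\mathrm{osc}_i\|_N+\epsilon$ of the centre of its class.

**Step 4: most scales are flat.** For each instance let $z_k=(a_k,a_kb_k)$, extended by zero to $k\in\mathbb Z$. Write $\bar z_I$ for its average over $I$, and put $M_t(e)=\bar z_{(e,e+t]}$. Since $M_{2t}(e)=\frac12(M_t(e)+M_t(e+t))$, the parallelogram law telescopes over $t=1,2,4,\dots$ to give
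$$\sum_t\sum_e|M_t(e)-M_t(e+t)|^2\le4\sum_k|z_k|^2\le8d.$$
For a power of two $h\ge L$, put $t=h/L$ and
$$\Delta(i,h)=\sum_{|s|\le L^6}|M_t(i+st)-M_t(i+st+t)|.$$
By Cauchy–Schwarz, $\sum_{i,h}\|\Delta(i,h)\|_N^2\le72L^{12}d$. Call $(i,h)$ *flat* if $h\ge L$ and $\|\Delta(i,h)\|_N\le1/L$. Flatness does not depend on $\alpha$, and at most $73L^{14}d$ pairs are not flat.

Suppose that $i$ is good and $(i,h_i)$ is flat, and write $h=h_i$ and $J=J_i$. Any interval $I$ with $J\subset I\subset(l_i,r_i]$ consists of whole blocks $(i+st,i+st+t]$ and fewer than $2t$ further points. So $|\bar z_I-M_t(i)|\le\Delta(i,h)+3/L$, and hence
$$|\bar z_I-\bar z_J|\le2\Delta(i,h)+6/L.\tag{8}$$
Let $\rho(x_1,x_2)=x_2/\max\{x_1,1/\kappa\}$. This function is $2\kappa$-Lipschitz on $\{|x_2|\le x_1\}$. For $I\subset[d]$, the value $\rho(\bar z_I)$ is the mass-weighted mean of $b$ on $I$.

Let $I=(l,r]$ be the maximal interval between $J$ and $(l_i,r_i]$ on which $\theta\ge\min_J\theta$. Each end of $I$ is a jump or an anchor, so (4) gives $u_l\ge-(i-l)/L$ and $u_r\le(r-i)/L$. Thus $\sum_{k\in I}a_k(\theta_k-b_k)\le|I|/L$, which yields
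$$\min_J\theta\le\rho(\bar z_I)+\kappa/L.$$
Symmetrically, $\max_J\theta\ge\rho(\bar z_{I'})-\kappa/L$ for another such interval $I'$. Together with (8), these give
$$\|\Theta_i(\alpha)-\rho(\bar z_J)\|_N\le\|\mathrm{osc}_i\|_N+17\kappa/L.\tag{9}$$

**Step 5: a net for the local averages.** Mark a dyadic interval $Q_0\supset[d]$. Recursively, inside each marked interval $Q$, mark the maximal dyadic intervals $Q'$ with $\|\bar z_{Q'}-\bar z_Q\|_N>1/L$. With $S(Q)=\sum_{k\in Q}\|z_k-\bar z_Q\|_N^2$, orthogonality gives
$$S(Q)\ge\sum_{Q'}\big(S(Q')+|Q'|/L^2\big).$$
Since $S(Q_0)\le2d$, the marked intervals other than $Q_0$ have total length at most $2L^2d$. If $Q$ is the smallest marked interval containing a dyadic interval $J$, then $\|\bar z_J-\bar z_Q\|_N\le1/L$.

**Conclusion.** Let $V_i$ consist of the vectors $\rho(\bar z_Q)$ for marked $Q\ni i$, and the class centres for all pairs $(i,h)$ that are not flat. Then
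$$\frac1d\sum_i|V_i|\le1+2L^2+73L^{14}\exp(CL\log L).$$
For good $i$, Step 3, inequality (9) and Step 5 give $\operatorname{dist}(\Theta_i(\alpha),V_i)\le\|\mathrm{osc}_i\|_N+4\epsilon$. For other $i$ the distance is at most $1$. Now apply (5) and Step 2. ∎

### A.2 Lower bound

*Proof of the lower bound in Theorem 6.1.* Let $K=\lfloor\min\{\kappa,d-1\}\rfloor\ge\kappa/2$. It suffices to shatter $K$ inputs with constant margin and to take $N=K$ in Lemma 4.2.

If $K=1$, use $A=I$ and $b=\beta=(1,-1,1,\dots)$. Zero weights give score $1$, and weights $2d$ give score at most $\frac19$.

Let $K\ge2$. For $w\in\{\frac12,1\}^K$, give weight $w_k$ to every edge $e\equiv k\pmod K$. Let $b^k=\beta^k\in\{\pm1\}^d$ change sign exactly across these edges. In input $k$, give their endpoints mass $1$, and give all other vertices mass $1/K$.

A maximal constant block of $b^k$ meets $j\in\{1,2\}$ such edges and has mass $M\in[j,j+1]$. Put $\theta=(1-jw_k/M)\,b^k$ on the block. The corresponding flow saturates the edges at the sign changes in the correct direction. Inside the block it has magnitude at most $w_k(1-j/M)\le\frac12$, so it is feasible whatever the other entries of $w$ are. By (4), $\theta$ is the solution.

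The score $\psi_k$ therefore depends only on $w_k$. Since $j/M\ge\frac12$, its two values differ by at least $\frac14$. ∎
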